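# Exact instruments for long-term causal effects when the mediator is nonlinearly confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a latent confounder acts on a treatment, a short-term mediator and a long-term outcome, a residual of the mediator can sometimes serve as an instrument. Van Goffrier, Maystre and Gilligan-Lee built such a residual for linear models, where it fails at one pole, and for nonlinear models in the limit of vanishing treatment noise. We ask which nonlinear models admit an exact instrument at a fixed level of Gaussian noise. This is equivalent to asking when the long-term effect can be estimated at rate $n^{-1/2}$. For bounded confounding, the answer depends on how fast the area of the complexified confounding curve grows. That growth determines a critical noise level up to an absolute constant, and the pole is the only other obstruction. For example, a logistic link admits an instrument at every noise level, a probit link does so below an explicit threshold, and a Gompertz link never does. For polynomial links we give an asymptotically normal estimator that learns the links and the noise from observational data.

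## 1 Introduction

Experiments often end before the outcome of interest is seen. They reveal the effect $c$ of a treatment $X$ on a short-term mediator $M$. The effect $a$ of $M$ on the long-term outcome $Y$ must then come from observational data, in which a latent $W$ may confound all three variables.

Van Goffrier, Maystre and Gilligan-Lee (2023), henceforth VMG, approach this problem by building an instrument. If $W$ enters $X$ and $M$ with coefficients $d$ and $\epsilon$, the residual $M-(c+\epsilon/d)X$ is free of $W$. It identifies $a$ except at a *pole*, where it is uncorrelated with $M$. When $d$ and $\epsilon$ are polynomials, VMG use $M-cX-\epsilon\circ d^{-1}(X)$ and show that the bias vanishes with the treatment noise. At a fixed noise level a bias remains, and their series for it in the cubic case has not settled by order ten.

Is that bias a defect of one formula, or is there no exact instrument to be found? We show that both situations occur, and that real smoothness does not tell them apart. The paper makes four contributions.

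1. Root-$n$ estimation of $a$ is possible if and only if some function of $(X,M)$ is an exact instrument (Theorem 1).
2. For every bounded confounding mechanism, an area criterion says whether an instrument exists at all noise levels, only at small ones, or at none (Theorem 3).
3. For polynomial links, there is an exact instrument with no pole unless the confounding curve is a line. It can be learned without knowing the links, the noise variances or $c$ (Theorem 4).
4. The logistic, probit and Gompertz links realise the three cases. We compute the probit threshold exactly (Theorem 5).

## 2 Related work

**Confounded mediators.** Athey et al. (2019) combine experiments and observations through unconfounded surrogates. Imbens et al. (2022) allow persistent confounding by using several short-term outcomes, and Guo et al. (2026) treat a confounded front door with proxies. In our model $X$ acts as a single proxy for $W$. Kivva et al. (2023) use one proxy in linear non-Gaussian models, and Vollmer et al. (2026) prove identification from one proxy with a known mechanism. Janzing et al. (2009), Schennach and Hu (2013) and Gassiat et al. (2022) study identification of a latent curve seen through noise. None of these works determines which curves permit root-$n$ estimation of the effect.

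**Moments free of a latent variable.** The duality behind Theorem 1 is classical (van der Vaart, 1991; Bonhomme, 2012). Argañaraz and Escanciano (2026) give a general theory of when relevant moments exist. They also find a noise threshold for smoothed functionals of a latent Gaussian-mixing distribution. Our contribution is to solve the existence problem for the confounded mediator in terms of its links.

**Gaussian measurement error.** Stefanski (1989) connected unbiased estimation with entire functions. Butucea and Taupin (2008) obtain sufficient conditions for root-$n$ regression by multiplying the link by a smoothing weight, and our probit instrument uses this idea. Kukush et al. (2004) fit conics with debiased moments, and González-Sanz et al. (2025) do so for general algebraic sets. The latter assume a known noise covariance and leave the estimation of the covariance and the degree open. Theorem 4 estimates both for polynomially parametrised plane curves.

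**Zeros of entire functions.** Our analytic tools are the transform of Bargmann (1961) and the relation between growth and area of zero sets (Skoda, 1972; Lelong and Gruman, 1986). Lemma 7 is a version of the latter. Its proof follows the singular-weight method, as used by Ortega-Cerdà, Schuster and Varolin (2006).

## 3 Methods

We begin with the model and a cubic example. We then reduce root-$n$ estimation to the existence of an instrument, and existence to a question about zero sets. The last subsection treats unknown polynomial links.

### 3.1 Setting up the problem

We observe $n$ independent copies of $(X,M,Y)$, where

$$
X=d(W)+u^X,\qquad M=cX+\epsilon(W)+u^M,\qquad Y=aM+b(W)+u^Y. \tag{1}
$$

The noises are centred Gaussians with positive variances $\sigma_X^2,\sigma_M^2,\sigma_Y^2$, independent of each other and of $W$. The confounder takes values in any measurable space, and $d(W),\epsilon(W)$ are square-integrable. The *first stage* consists of $c,d,\epsilon,\sigma_X,\sigma_M$ and the law of $W$.

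This is VMG's partial linear model, except that $b$ is an unknown function. Once $d$ and $\epsilon$ are nonlinear, $W$ has no preferred scale on which $b$ should be linear. Our lower bound on estimation uses this freedom.

Write

$$
Z=M-cX,\qquad \gamma(W)=(d(W),\epsilon(W)),\qquad v=(c\sigma_X^2,\ \sigma_M^2).
$$

Thus $(X,Z)=\gamma(W)+(u^X,u^M)$. Let $S\subset\mathbb R^2$ be the support of $\gamma(W)$.

**Definition.** An *exact instrument* is a real square-integrable function $R$ of $(X,M)$ with $\mathbb E[R\mid W]=0$ and $\mathbb E[RM]\neq0$.

### 3.2 Warm-up: a cubic link

Let $W$ be Gaussian, $d(w)=w+w^3$ and $\epsilon(w)=w$. No residual of the form $Z-q(X)$ is exact. If it were, the Gaussian smoothing $\tilde q$ of $q$ would be an entire function with $\tilde q(w+w^3)=w$. Differentiating at $w=i/\sqrt3$ would give $0=1$.

The curve does, however, satisfy the implicit equation $x_1-x_2-x_2^3=0$. Correcting the cube for noise gives

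$$
R=X-Z-Z^3+3\sigma_M^2Z,\qquad \mathbb E[R\mid W]=0,\qquad \mathbb E[RM]=c\sigma_X^2-\sigma_M^2(1+3\mathbb EW^2).
$$

So instruments should be sought among implicit equations for $S$.

### 3.3 Exact instruments and the root-$n$ rate

Fix a known first stage. Let $\rho_n$ be the infimum of those $\rho$ for which some estimator satisfies $\mathbb P(|\hat a-a|>\rho)\le1/4$ for every $a\in\mathbb R$ and every $b$ with $\sup|b|\le1$. The estimator may also use a short-term experiment on $(X,M)$ of any size.

**Theorem 1.** *If an exact instrument exists, then $\rho_n=O(n^{-1/2})$. Otherwise $\sqrt n\,\rho_n\to\infty$.*

*Proof.* Given $R$, take $\hat a=\sum R_iY_i/\sum R_iM_i$. Then

$$
\hat a-a=\frac{\sum R_i\,(b(W_i)+u_i^Y)}{\sum R_iM_i}.
$$

The terms in the numerator are centred, with variance at most $(1+\sigma_Y^2)\mathbb ER^2$. The denominator divided by $n$ tends to $\mathbb E[RM]$, and its law does not depend on $(a,b)$. Chebyshev's inequality gives the upper bound. Appendix B.1 proves the lower bound. ∎

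We next describe all candidate instruments. Let $\varphi$ be the density of $(u^X,u^M)$, extended holomorphically to $\mathbb C^2$. For $R=\psi(X,Z)$ put

$$
F(x)=\int_{\mathbb R^2}\psi(y)\,\varphi(y-x)\,dy,\qquad x\in\mathbb C^2.
$$

Let $\zeta_1,\zeta_2$ be circular complex Gaussians with variances $\sigma_X^2,\sigma_M^2$, independent of each other and of $W$. Define

$$
\mathcal H=\{F\text{ entire on }\mathbb C^2:\ \mathbb E|F(\gamma(W)+\zeta)|^2<\infty\}.
$$

**Lemma 2.** *The map $R\mapsto F$ is a bijection from complex square-integrable functions of $(X,Z)$ onto $\mathcal H$. An exact instrument exists if and only if some $F\in\mathcal H$ satisfies*

$$
F|_S=0,\qquad \mathbb E\,\partial_vF(\gamma(W))\ne0. \tag{2}
$$

*Every $F\in\mathcal H$ obeys, for some constant $C$,*

$$
|F(x)|\le C\exp\Big(\frac{|x_1|^2}{2\sigma_X^2}+\frac{|x_2|^2}{2\sigma_M^2}+C|x|\Big). \tag{3}
$$

The proof is in Appendix A.

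### 3.4 The area criterion

Suppose $S$ is compact. For linear links, $F=x_2-(\epsilon/d)x_1$ gives

$$
\partial_vF=\sigma_M^2-c\epsilon\sigma_X^2/d,
$$

which is the denominator of VMG's estimator. Their pole is therefore the case in which $S$ is parallel to $v$.

In general, we say that the model is *at the pole* if $S$ lies in finitely many lines parallel to $v$, each containing infinitely many points of $S$. For a connected $S$ with more than one point, this means that $\sigma_M^2d(W)-c\sigma_X^2\epsilon(W)$ is constant.

The second obstruction is that (3) limits how many zeros $F$ can have. For a nonzero entire function $f$ on $\mathbb C^2$, let

$$
n_f(t)=\frac{\operatorname{Area}(\{f=0\}\cap\{|x|<t\})}{\pi t^2},
$$

with area counted with multiplicity. For a polynomial, $n_f(t)$ tends to the degree. Let $\tilde S$ be $S$ with its two coordinates divided by $\sigma_X$ and $\sigma_M$, and define the *growth index*

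$$
\tau=\inf_{f\not\equiv0,\ f|_{\tilde S}=0}\ \limsup_{t\to\infty}\frac{n_f(t)}{t^2},\qquad \inf\emptyset=\infty.
$$

**Theorem 3.** *There is an absolute constant $\tau_0>0$ such that the following hold whenever $S$ is compact.*

1. *At the pole, or if $\tau>e$, no exact instrument exists.*
2. *Away from the pole, an exact instrument exists if $\tau<\tau_0$.*
3. *Away from the pole, multiply $\sigma_X$ and $\sigma_M$ by $\lambda>0$. There is a critical value $\lambda_*\in[0,\infty]$ such that an exact instrument exists for $\lambda<\lambda_*$ and none exists for $\lambda>\lambda_*$. It satisfies*
$$
\tau_0/\tau\ \le\ \lambda_*^2\ \le\ e/\tau .
$$

*Proof.* Jensen's formula turns (3) into an area bound. Conversely, an area bound yields a slowly growing function vanishing on $S$, which can be made to satisfy (2) away from the pole. Appendix B.2 gives the details. ∎

Together with Theorem 1, this gives three regimes away from the pole. Root-$n$ estimation is possible at every noise level when $\tau=0$, below a finite positive threshold when $0<\tau<\infty$, and at no noise level when $\tau=\infty$.

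### 3.5 Unknown polynomial links

We now return to VMG's polynomial links and treat the whole first stage as unknown. In the coordinates $(X,M)$, the curve and the noise covariance are

$$
\Gamma(w)=(d(w),\ c\,d(w)+\epsilon(w)),\qquad
K=\begin{pmatrix}\sigma_X^2&c\sigma_X^2\\ c\sigma_X^2&c^2\sigma_X^2+\sigma_M^2\end{pmatrix}.
$$

For a symmetric matrix $L$, define the operator $H_L=\exp(-\frac12\sum L_{ij}\partial_i\partial_j)$ on polynomials. It removes Gaussian noise: $\mathbb E[(H_KG)(X,M)\mid W]=G(\Gamma(W))$.

Let $P$ be a nonzero polynomial of least degree vanishing on the curve, and let $k$ be the second column of $K$. Our instrument is

$$
R=H_K(P\,\partial_kP)(X,M).
$$

It has $\mathbb E[R\mid W]=0$, and Gaussian integration by parts gives

$$
\mathbb E[RM]=\mathbb E\big[(\partial_kP)^2(\Gamma(W))\big]. \tag{4}
$$

Since this is the mean of a square, it cannot vanish through cancellation.

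**Algorithm 1 (implicit residual instrument).**
*Input:* observational data, a degree bound $r$, and a compact set $\mathcal K$ of symmetric matrices.

1. For $j=1,\dots,r$, minimise
$$
J(L,T)=\sum_Q\Big(\frac1n\sum_iH_L(TQ)(X_i,M_i)\Big)^2 .
$$
Here $Q$ runs over monomials of degree at most $2r^2$, $L\in\mathcal K$, and $T$ has degree at most $j$ and a coefficient vector of unit length.
2. Choose the least $j$ whose minimum is at most $n^{-1/2}$, or $j=r$ if there is none. Call a minimiser $(\hat K,\hat P)$.
3. Form $\hat R$ as above from $(\hat K,\hat P)$.
4. Return $\hat a=\sum\hat R_iY_i/\sum\hat R_iM_i$ and $\hat c=\hat K_{12}/\hat K_{11}$.

**Theorem 4.** *Let $W$ be real, with infinite support and all moments finite, and let $\mathbb E|b(W)|^3<\infty$. Let $d,\epsilon$ be polynomials of degree at most $r$ such that $1,d,\epsilon$ are linearly independent. Suppose $K$ is interior to $\mathcal K$. Then (4) is positive, and $\sqrt n(\hat a-a,\hat c-c)$ converges to a centred normal law.*

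*Proof.* Appendix C shows that $(K,\pm P)$ are the only solutions of the population equations of least degree, and that they are nondegenerate. The delta method then applies. ∎

The theorem allows Gaussian $W$ and does not require $d$ to be invertible. It also frees the experiment to serve as a check on the model, since the experiment gives an independent estimate of $c$.

## 4 Examples

The examples here are analytic; we report no simulations.

### 4.1 The two extreme regimes

If $S$ lies in the zero set of a nonzero entire function of order below two, Jensen's formula gives $\tau=0$. With $d(w)=w$ and bounded $W$, this covers piecewise polynomial links with finitely many pieces, exponential and trigonometric polynomials, and the softplus link, whose equation is $e^{x_2}=1+e^{x_1}$.

If $S$ contains the graph of a continuous, nowhere analytic function, then $\tau=\infty$, however smooth that function is. Indeed, suppose $f\not\equiv0$ vanishes on the graph. The derivatives $\partial_2^jf$ cannot all vanish there. So some $\partial_2^jf$ vanishes on the graph while $\partial_2^{j+1}f$ does not. The implicit function theorem then makes the graph analytic somewhere.

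### 4.2 Three sigmoid links

Take $d(w)=w$ and fix a scale $s>0$. Let $W$ be Gaussian with variance $\omega^2>0$, or bounded with infinite support. In the bounded case set $\omega=0$. Write $\Phi$ for the standard normal distribution function.

**Theorem 5.** *For every $c$ and every $\sigma_M>0$, the following hold.*

1. *If $\epsilon(w)=1/(1+e^{-w/s})$, an exact instrument exists for every $\sigma_X>0$.*
2. *If $\epsilon(w)=\Phi(w/s)$, an exact instrument exists for $\sigma_X<\sigma_*$ and none exists for $\sigma_X>\sigma_*$, where*
$$
\sigma_*^2=s^2-\omega^2+\sqrt{s^4+\omega^4}.
$$
3. *If $\epsilon(w)=\exp(-e^{-w/s})$, no exact instrument exists for any $\sigma_X>0$.*

The proof is in Appendix D. For bounded $W$ the probit threshold is $\sigma_X^2=2s^2$. The logistic link has poles in the complex plane and the Gompertz link has none, so the radius of convergence of a Taylor series does not decide the question.

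## 5 Conclusion

We have determined when a nonlinearly confounded mediator admits an exact instrument, and hence a root-$n$ estimator of its long-term effect. For bounded confounding, the obstructions are VMG's pole and excessive area growth of the complexified curve. Polynomial links escape the second obstruction entirely, so their fixed-noise bias can be removed.

Some questions remain. The general threshold is located only up to an absolute constant, and we do not treat the critical noise level itself. Beyond the threshold we prove that the minimax rate is slower than $n^{-1/2}$, but not by how much. Outside the polynomial case, our positive results assume a known first stage. All the results use Gaussian noise.

## Appendix A. The Gaussian Transform

We prove Lemma 2. Fix $g\in\mathbb R^2$. Bargmann's theorem states that $\psi\mapsto F$ is an isometric bijection from $L^2(\varphi(y-g)\,dy)$ onto the entire functions with $\mathbb E|F(g+\zeta)|^2<\infty$. It sends Hermite polynomials centred at $g$ to monomials in $x-g$.

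The transform itself does not depend on $g$. Integrating over $g=\gamma(W)$ therefore gives

$$
\mathbb E|R|^2=\mathbb E|F(\gamma(W)+\zeta)|^2 .
$$

Conversely, each $F\in\mathcal H$ has a preimage $\psi_g$ for almost every $g$. These preimages agree almost everywhere, because $F$ determines the two-sided Laplace transform of $\psi_g\varphi$. This proves the bijection.

By definition, $\mathbb E[R\mid W]=F(\gamma(W))$. This is zero almost surely exactly when $F|_S=0$. Differentiating under the integral gives

$$
\mathbb E[R\,(cu^X+u^M)\mid W]=\partial_vF(\gamma(W)).
$$

Hence $\mathbb E[RM]=\mathbb E\,\partial_vF(\gamma(W))$ when $F|_S=0$. If a complex $F$ satisfies (2), the real or imaginary part of its preimage is an exact instrument.

Finally, restrict to an event of positive probability on which $\gamma(W)$ is bounded. This shows that the density of $\gamma(W)+\zeta$ is at least

$$
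C^{-1}\exp\big(-|x_1|^2/\sigma_X^2-|x_2|^2/\sigma_M^2-C|x|\big).
$$

The mean value inequality for $|F|^2$ on the unit polydisc about $x$ gives (3). ∎

## Appendix B. Proofs of the General Criteria

### B.1 The lower bound in Theorem 1

Write $O=(X,M)$ and suppose no exact instrument exists. Then $M$ lies in the $L^2$ closure of $\{\mathbb E[h(W)\mid O]:h\text{ bounded}\}$. Otherwise the residual from projecting $M$ onto this closure would be an exact instrument.

Fix $t>0$. Choose a bounded $h$ such that $m=M-\mathbb E[h(W)\mid O]$ has $\|m\|_2\le\sigma_Y/(2t)$. Put $\delta=t/\sqrt n$ and consider three laws with the same distribution of $O$:

$$
\mathbb P_0:\ Y=u^Y,\qquad \mathbb Q:\ Y=\delta m+u^Y,\qquad \mathbb P_\delta:\ Y=\delta(M-h(W))+u^Y.
$$

The first is model (1) with $(a,b)=(0,0)$. The last has $(a,b)=(\delta,-\delta h)$, which is admissible for large $n$.

We have $\mathrm{KL}(\mathbb Q^n\|\mathbb P_0^n)=n\delta^2\|m\|_2^2/(2\sigma_Y^2)\le1/8$. By Pinsker's inequality, these two laws are within $1/4$ in total variation.

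Under $\mathbb P_\delta$ we have $Y=\delta m+\delta D+u^Y$, where $D=\mathbb E[h(W)\mid O]-h(W)$ is bounded and centred given $O$. With $D'$ a conditionally independent copy,

$$
\chi^2(\mathbb P_\delta\|\mathbb Q)=\mathbb E\exp(\delta^2DD'/\sigma_Y^2)-1=O(\delta^4).
$$

So the total variation between $\mathbb P_\delta^n$ and $\mathbb P_0^n$ is at most $1/4+o(1)$. Experimental data have the same law under both and do not change this bound.

An estimator with radius $\rho<\delta/2$ would give a test whose two error probabilities sum to at most $1/2$. That is impossible for large $n$. Thus $\liminf\sqrt n\rho_n\ge t/2$, and $t$ was arbitrary. ∎

### B.2 Proof of Theorem 3

Rescale $X$ and $M$ so that $\sigma_X=\sigma_M=1$. Then $S=\tilde S$, and the pole condition is preserved. Let $\mathcal E$ be the class of entire functions satisfying $|F(x)|\le Ce^{\kappa|x|^2}$ for some $C$ and some $\kappa<1/2$. This class is closed under differentiation, translation and multiplication by $e^{\theta\cdot x}$. Since $S$ is compact, $\mathcal E\subset\mathcal H$.

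We use three standard facts (Lelong and Gruman, 1986). The measure $\Delta\log|f|$ is $2\pi$ times area on the zero set of $f$, counted with multiplicity. The function $n_f$ is nondecreasing. The mean of $\log|f|$ on the sphere of radius $t$ is a constant plus $\int_1^t n_f(y)\,dy/y$.

**Lemma 6.** *Away from the pole, if a nonzero $F\in\mathcal E$ vanishes on $S$, then an exact instrument exists.*

*Proof.* We first find $G\in\mathcal E$ that vanishes on $S$ while $\partial_vG$ does not vanish identically on $S$. If some $\partial_v^jF$ is nonzero at a point of $S$, take the least such $j$ and put $G=\partial_v^{j-1}F$.

Otherwise $F$ vanishes on every complex line that is parallel to $v$ and meets $S$. There are only finitely many such lines, since they would otherwise accumulate and force $F\equiv0$. As the model is not at the pole, one of them meets $S$ in a finite set. Let $G$ be the product of the equations of the other lines and of the perpendicular lines through this finite set. Then $G|_S=0$, and $\partial_vG\neq0$ at each point of the finite set.

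The law of $\gamma(W)$ weighted by $\partial_vG$ is now a nonzero complex measure with compact support. Its Laplace transform is nonzero at some $\theta\in\mathbb R^2$. The function $e^{\theta\cdot x}G(x)$ satisfies (2). ∎

**Lemma 7.** *There is an absolute $\tau_0>0$ with the following property. If $\limsup n_f(t)/t^2<\tau_0$, then some nonzero $F\in\mathcal E$ vanishes on the zero set of $f$.*

*Proof.* Translate so that $f(0)\ne0$, which does not change the limit superior. Put $g=\log|f|$. Let $E$ be a random complex $2\times2$ matrix with a fixed smooth density that depends only on the Frobenius norm and is supported where that norm is at most $1/2$. Define

$$
g^*(x)=\mathbb E\,g((I+E)x).
$$

As an average of plurisubharmonic functions, $g^*$ is plurisubharmonic.

By unitary invariance, for $x\ne0$ the vector $(I+E)x$ has density $|x|^{-4}\chi((y-x)/|x|)$. Here $\chi$ is a fixed smooth radial density supported in the ball of radius $1/2$. So $g^*$ is smooth away from $0$, and $g^*\ge g$ by subharmonicity. Near $0$ the function $g$ is harmonic, so $g^*=g$ there. Thus $g^*$ is smooth everywhere.

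For a smooth plurisubharmonic $h$ and a matrix $A$, positivity of the complex Hessian gives $\Delta(h\circ A)\le\|A\|^2(\Delta h)\circ A$. Apply this to mollifications of $g$, with $\|I+E\|\le3/2$, and pass to the limit:

$$
\Delta g^*(x)\le\frac94\,\frac{\sup\chi}{|x|^4}\,(\Delta g)\big(\{|y|\le 3|x|/2\}\big)\le C_1\frac{n_f(2|x|)}{(2|x|)^2}.
$$

The constant $C_1$ is absolute. Set $\tau_0=1/C_1$, so that $\Delta g^*\le1$ for large $|x|$.

The complex Hessian of $g^*$ is positive semidefinite with trace $\Delta g^*/4$. Hence $|x|^2/4-g^*$ is plurisubharmonic outside a compact set. Since $\log(1+|x|^2)$ is strictly plurisubharmonic, the function

$$
V=g-g^*+\tfrac14|x|^2+N\log(1+|x|^2)
$$

is plurisubharmonic on all of $\mathbb C^2$ for large $N$.

We now use the Hörmander–Bombieri theorem (Hörmander, 1990, Theorem 4.4.4). If $V$ is plurisubharmonic on $\mathbb C^2$ and $e^{-2V}$ is integrable near $0$, there is an entire $F$ with $F(0)=1$ and

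$$
\int|F|^2e^{-2V}(1+|x|^2)^{-6}<\infty .
$$

Our $e^{-2V}$ is $|f|^{-2}$ times a smooth positive function. It is not integrable near any zero of $f$, so $F$ vanishes at all those zeros. Since $g-g^*\le0$, we also have

$$
\int|F|^2e^{-|x|^2/2}(1+|x|^2)^{-2N-6}<\infty .
$$

The mean value inequality gives $|F(x)|\le Ce^{|x|^2/3}$. ∎

*Part 1.* At the pole, an entire function vanishing on $S$ vanishes on each of the lines, because its zeros accumulate on each. So $\partial_vF=0$ on $S$, and (2) fails.

Next suppose that $F$ satisfies (2). It is nonzero and vanishes on $S$. Monotonicity of $n_F$, Jensen's formula and (3) give, for $t\ge1$,

$$
\tfrac12n_F(t)\le\int_t^{\sqrt e\,t}n_F(y)\frac{dy}{y}\le\tfrac12et^2+O(t).
$$

Therefore $\tau\le e$.

*Part 2.* Apply Lemma 7 and then Lemma 6.

*Part 3.* Multiplying both noise standard deviations by $\lambda$ preserves the direction of $v$ and replaces $\tau$ by $\lambda^2\tau$. If an instrument exists at $\lambda$, then by (3) its transform belongs to the class $\mathcal E$ of every smaller noise level. Lemma 6 gives an instrument at each such level. So the admissible values of $\lambda$ form an initial interval, and parts 1 and 2 bound its endpoint. ∎

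## Appendix C. Proof for Polynomial Links

Since $W$ has infinite support, a polynomial $G$ with $\mathbb E\,G(\Gamma(W))^2=0$ vanishes on the whole curve.

The real polynomials vanishing on the curve form a nonzero, non-maximal prime ideal of $\mathbb R[x_1,x_2]$. It is therefore principal, with generator $P$. It contains the resultant $\prod_{d(w)=x_1}(x_2-\Gamma_2(w))$, whose total degree is at most $r$. So $r_0=\deg P\le r$.

**Step 1: no nonzero real homogeneous polynomial vanishes at $\nabla P(\Gamma(w))$ for all $w$.**

Otherwise, factor that polynomial into complex linear forms. One factor vanishes identically in $w$. Taking its real or imaginary part gives a real $\ell\neq0$ for which $\partial_\ell P$ vanishes on the curve. Minimality of the degree forces $\partial_\ell P\equiv0$.

Then $P$ is a polynomial in one linear form. That form takes finitely many values on the curve, so it is constant there. This contradicts the independence of $1,d,\epsilon$. In particular, (4) is positive.

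**Step 2: global identification.** Suppose $T\ne0$ has degree at most $r$ and

$$
\mathbb E\,H_L(TQ)(X,M)=0\quad\text{whenever }\deg Q\le2r^2. \tag{5}
$$

We claim that $L=K$ and that $T$ vanishes on the curve.

Put $B=L-K$. The expectation in (5) equals $\mathbb E\,H_B(TQ)(\Gamma(W))$. The operators $x_i-(B\nabla)_i$ commute, and

$$
H_B(TQ)=\mathcal L\,H_BQ,\qquad \mathcal L=T(x-B\nabla).
$$

Since $H_B$ is a bijection on the polynomials of degree at most $2r^2$, we get $\mathbb E(\mathcal LG)(\Gamma(W))=0$ for every such polynomial $G$.

Let $m\le r$ be the order of $\mathcal L$ and $\Lambda(x,\xi)$ its principal symbol. Put $U(x)=\Lambda(x,\nabla P(x))$, which has degree at most $r+m(r-1)\le r^2$. We may therefore take $G=P^mU$. On the curve, the only surviving terms of $\mathcal LG$ are those in which each copy of $P$ is differentiated once, so $\mathcal LG=m!\,U^2$. Hence $U$ vanishes on the curve. There are three cases.

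- If $B$ is invertible, then $\Lambda(x,\xi)=T_{\rm top}(-B\xi)$, where $T_{\rm top}$ is the top homogeneous part of $T$. This contradicts Step 1.
- If $B$ has rank one, rotate coordinates so that $B=\operatorname{diag}(\beta,0)$. Then $\Lambda=t(x_2)(-\beta\xi_1)^m$, where $t\neq0$ is the leading coefficient of $T$ as a polynomial in $x_1$. The coordinate $x_2$ is nonconstant on the curve, so $t(x_2)$ is a nonzero polynomial in $w$. So is $\partial_1P$, by Step 1. This is again a contradiction.
- If $B=0$, then $m=0$ and $U=T$, which proves the claim.

**Step 3: nondegeneracy.** Differentiate the expectations in (5) at $(K,P)$ in a direction $(B,T)$. Here $\deg T\le r_0$ and the coefficient vector of $T$ is orthogonal to that of $P$. The derivative is

$$
\mathbb E\Big[\Big(TQ-\tfrac12\sum B_{ij}\partial_i\partial_j(PQ)\Big)(\Gamma(W))\Big].
$$

Suppose it vanishes for all $Q$ of degree at most $2r^2$. Take $Q=PU$ with $U=\nabla P^{\top}B\nabla P$. The derivative becomes $-\mathbb E\,U(\Gamma(W))^2$, so $B=0$ by Step 1. Taking $Q=T$ then shows that $T$ is a multiple of $P$, so $T=0$. The Jacobian is therefore injective.

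**Step 4: the limit law.** The criterion $J$ is a polynomial in the parameters and finitely many sample moments. It converges in probability, uniformly on the compact parameter sets.

For $j<r_0$, its limit has a positive minimum by Step 2. For $j=r_0$, the minimum is at most $J(K,P)=O_p(1/n)$, with $P$ normalised. So the algorithm selects $r_0$ with probability tending to one, and $(\hat K,\hat P)$ converges to $(K,P)$ up to the sign of $P$. That sign does not affect $\hat R$.

By Step 3, the population criterion has a positive definite Hessian at $(K,P)$. The implicit function theorem makes the minimiser a smooth function of the sample moments near their population values. Since (4) is positive, $(\hat a,\hat c)$ is then a smooth function of finitely many sample means: those of monomials in $(X,M)$, and of such monomials times $Y$.

This function equals $(a,c)$ at the population means. All the summands have finite variance by Hölder's inequality. The central limit theorem and the delta method complete the proof. ∎

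## Appendix D. Proofs for Sigmoid Links

Write points of $\mathbb C^2$ as $(w,z)$, with $w=\alpha+i\beta$. Put

$$
p=\frac1{\sigma_X^2+2\omega^2},\qquad q=\frac1{\sigma_X^2}.
$$

Up to factors $e^{O(1+|w|)}$, the density of $W+\zeta_1$ equals $\exp(-p\alpha^2-q\beta^2)$. Since $\epsilon(W)$ is bounded, the same holds for the density of $\gamma(W)+\zeta$ when $z$ stays in a compact set. The mean value inequality then gives, for $F\in\mathcal H$ and such $z$,

$$
|F(w,z)|\le C\exp\big(\tfrac12p\alpha^2+\tfrac12q\beta^2+C|w|\big). \tag{6}
$$

Solving a quadratic shows that $\sigma_X<\sigma_*$ is equivalent to $p+q>s^{-2}$, and $\sigma_X>\sigma_*$ to $p+q<s^{-2}$.

**Existence.** We use $F(w,z)=e^{\theta w}A(w)(z-\epsilon(w))$ with $\theta$ real.

For the logistic link take $A(w)=1+e^{-w/s}$. Then $F=e^{\theta w}(A(w)z-1)$, which lies in $\mathcal H$.

For the probit link with $p+q>s^{-2}$, take $A(w)=e^{\kappa w^2}$ with $s^{-2}-q<2\kappa<p$. Integrating the normal density along a vertical segment gives $|\Phi(w/s)|\le1+|\beta/s|\,e^{\beta^2/(2s^2)}$. Hence

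$$
|A|^2+|A\epsilon|^2\le C(1+\beta^2)\exp\big(2\kappa\alpha^2+(s^{-2}-2\kappa)\beta^2\big),
$$

and $F\in\mathcal H$ for every $\theta$.

In both cases $F$ vanishes on $S$, and

$$
\mathbb E\,\partial_vF(\gamma(W))=\mathbb E\big[e^{\theta W}A(W)\,(\sigma_M^2-c\sigma_X^2\epsilon'(W))\big].
$$

The last factor is analytic and tends to $\sigma_M^2$ at infinity, so its real zeros are isolated. The support of $W$ has an accumulation point and $A>0$ on $\mathbb R$. The right side is therefore the Laplace transform of a nonzero measure, and (2) holds for some $\theta$.

**Non-existence.** Suppose a nonzero $F\in\mathcal H$ vanishes on $S$. The probit and Gompertz links are entire, so $F(w,\epsilon(w))=0$ for all complex $w$. Choose $z_0\in(0,1)$ with $F(\cdot,z_0)\not\equiv0$.

*Gompertz link.* The function $F(\cdot,z_0)$ vanishes at the distinct points

$$
w_j=-s\operatorname{Log}(-\log z_0+2\pi ij),\qquad j\ge1,
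$$

and $|w_j|\le s\log j+C$. So it has exponentially many zeros in the disc of radius $t$. By (6) and Jensen's formula it has only $O(t^2)$, a contradiction.

*Probit link with $p+q<s^{-2}$.* Define

$$
A(w)=\frac{F(w,z_0)}{z_0-\epsilon(w)}=\frac{F(w,z_0)-F(w,\epsilon(w))}{z_0-\epsilon(w)} .
$$

As a divided difference, $A$ is entire, and it is not identically zero. It obeys the bound in (6). This is immediate where $|z_0-\epsilon(w)|\ge1$, and follows from Cauchy's estimate for $\partial_zF$ elsewhere.

For $|\beta|\ge s$,

$$
|\Phi(i\beta/s)|\ge\frac1{\sqrt{2\pi}}\int_0^{|\beta|/s}e^{y^2/2}\,dy\ge\frac{e^{(|\beta|/s-1)^2/2}}{\sqrt{2\pi}} .
$$

Therefore $|A(i\beta)|\le C\exp(\frac12(q-s^{-2})\beta^2+C|\beta|)$.

Choose $\kappa$ with $p<2\kappa<s^{-2}-q$. Then $A_1(w)=e^{-\kappa w^2}A(w)$ has Gaussian decay on both the real and the imaginary axis. We finish as in Hardy's uncertainty principle. The function

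$$
G(t)=A_1(\sqrt t)\,A_1(-\sqrt t)
$$

is entire, of exponential type, and decays exponentially on $\mathbb R$. Its Fourier transform has compact support by the Paley–Wiener theorem, and is real analytic because of the decay. Hence $G\equiv0$, so $A\equiv0$, a contradiction. ∎
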